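\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}

\begin{document}

\title[GMRES Convergence for Exp-ParaDiag]
{A Short Proof of Mesh-Independent GMRES Convergence for Exp-ParaDiag with Zero Initial Guess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the GMRES estimate $\|\br^k\|\le(4\alpha(1-\alpha))^{k/2}\|\br^0\|$ stated by Garai and Chamakuri for the Exp-ParaDiag preconditioner. For the homogeneous linear problem with a nonexpansive time-step matrix and zero initial guess, we obtain the factor $(\alpha/(1-\alpha))^k$. This implies their estimate for all $0<\alpha\le1/2$. The proof rests on the fact that the preconditioned residual obeys the time-stepping recurrence, and it needs no diagonalization. The original statement names no initial guess. We show that it is false if the guess may be arbitrary, but true for every guess when the number $N_t$ of time steps satisfies $\alpha N_t\le4(1-\alpha)^3$. The zero-guess result extends to the exponential BDF schemes of orders two to six with exact starting values.
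\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Time stepping for a parabolic equation computes one time level after another. Parallel-in-time methods avoid this by solving for many levels at once; see \cite{GWZ} for a survey. Diagonalization of the time-stepping matrix was proposed for this purpose by Maday and R{\o}nquist \cite{MR}. McDonald, Pestana and Wathen \cite{MPW} preconditioned the all-at-once system by a block circulant matrix. Gander and Wu \cite{GW} and Lin and Ng \cite{LN} worked with $\alpha$-circulant matrices, in which the coupling from the last time level to the first is damped by a parameter $\alpha$. Garai and Chamakuri \cite{GC} combined this construction with exponential integrators and called the result Exp-ParaDiag.

Two kinds of convergence analysis are available. For the fixed-point iteration, Wu, Zhou and Zhou \cite[Theorem 2.1]{WZZ} proved that the error of a stable one-step method contracts by the factor $\alpha/(1-\alpha)$ after the first sweep, in each spatial eigenmode and at each time level. For GMRES, the analyses in \cite{LN,LLH} apply Elman's bound \cite{EES}. For backward Euler, \cite[Theorem 3.7]{LN} gives a mesh-independent rate when $\alpha=\mathcal O(\sqrt{\Delta t})$. The general theory of Lin, Li and Hon \cite[Lemma 2.2]{LLH} assumes that the fixed-point iteration matrix has Euclidean norm below one. For the problem considered here, that assumption fails when $\alpha$ is fixed and $\Delta t\to0$.

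Our model problem is the linear problem of \cite{GC},
\begin{equation}\label{eq:model}
u_t=\mathcal Lu\quad\text{in }\Omega\times(0,T],\qquad \mathcal L=a\Delta-c,\qquad a,c>0,
\end{equation}
with $u(\cdot,0)=u_0$ and homogeneous Dirichlet conditions. The main GMRES result of that paper, \cite[Theorem 3.14]{GC}, asserts that on every mesh the preconditioned residuals satisfy
\begin{equation}\label{eq:claim}
\|\br^k\|\le\bigl(4\alpha(1-\alpha)\bigr)^{k/2}\|\br^0\|
\qquad\text{for }0<\alpha<\frac{2}{3+\sqrt2}\approx0.453 .
\end{equation}
The argument there passes through five lemmas, a Schur complement, the spectrum of a Hermitian part, and Elman's bound.

In this work we derive \eqref{eq:claim} from one elementary lemma, with a smaller factor and for all $0<\alpha\le1/2$ (Theorem~\ref{thm:main}). We start GMRES from zero, which is the default in the experiments of \cite{GC}. The statement in \cite{GC} names no initial guess, and \emph{read as a claim about every initial guess it is false} (Theorem~\ref{thm:lower}). We prove that it does hold for every guess when $\alpha N_t\le4(1-\alpha)^3$, and that the constant $4$ in this condition cannot be increased.

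The ingredients of our lemma are known. Its explicit formula appears in matrix form in \cite[(3.4)]{LN} and \cite[(3.6)]{GC}. Its contraction is the head--tail argument of \cite{GW}, \cite[Theorem 2.1]{WZZ} and \cite[(2.6)]{GC}; of these, \cite{WZZ} is closest to our proof. It is also well known that GMRES bounds can improve when the initial residual is taken into account \cite{TPW}. The observation added here is that the zero guess produces a residual to which the contraction applies from the first step, at every time level, and hence in the norm that GMRES minimizes.

The remaining sections are arranged as follows. Section~\ref{sec:form} sets up the method and proves the lemma. Section~\ref{sec:gmres} proves the main theorem and then examines arbitrary initial guesses. Section~\ref{sec:bdf} treats the multistep schemes, and Section~\ref{sec:ill} evaluates the bounds in two examples.

\section{Formulation and Fixed-Point Convergence}\label{sec:form}

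Let $\Lh=a\Delta_h-cI_x\in\mathbb R^{N_x\times N_x}$ be the centered difference discretization of $\mathcal L$. It is symmetric, and its largest eigenvalue $\lambda_{\max}$ is negative. With $\Delta t=T/N_t$ and $A=\exp(\Delta t\Lh)$, the first-order exponential integrator is $\bu_n=A\bu_{n-1}$. All norms are Euclidean. Unless the model problem is named explicitly, we assume only that
\begin{equation}\label{eq:assume}
\|A\|\le1,\qquad 0<\alpha<1,\qquad N_t\ge2 .
\end{equation}

A space-time vector is written in blocks as $\bz=(\bz_1,\dots,\bz_{N_t})$. Let $C_0^\alpha\in\mathbb R^{N_t\times N_t}$ have ones on the subdiagonal, $\alpha$ in the upper right corner, and zeros elsewhere. The preconditioner is $\Q_\alpha=I-C_0^\alpha\otimes A$, that is,
\begin{equation}\label{eq:Q}
(\Q_\alpha\bz)_1=\bz_1-\alpha A\bz_{N_t},\qquad
(\Q_\alpha\bz)_n=\bz_n-A\bz_{n-1}\quad(2\le n\le N_t).
\end{equation}
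Setting $\alpha=0$ gives the unit lower triangular matrix $\Q$ of the all-at-once system
\[
\Q\bu=\bff,\qquad \bff=(A\bu_0,0,\dots,0).
\]

We call $\bz$ a \emph{trajectory} if $\bz_n=A\bz_{n-1}$ for $2\le n\le N_t$. By \eqref{eq:Q},
\begin{equation}\label{eq:key}
\Q_\alpha\bz=(\mathbf w,0,\dots,0)
\iff
\bz\text{ is a trajectory and }(I_x-\alpha A^{N_t})\bz_1=\mathbf w .
\end{equation}
Since $\|\alpha A^{N_t}\|\le\alpha<1$, the Neumann series shows that the matrices
\[
G=(I_x-\alpha A^{N_t})^{-1},\qquad K=I_x-G=-\alpha GA^{N_t}
\]
exist, commute with $A$, and satisfy
\begin{equation}\label{eq:theta}
\|G\|\le\frac1{1-\alpha},\qquad
\|K\|\le\theta:=\frac{\alpha\|A^{N_t}\|}{1-\alpha\|A^{N_t}\|}\le\frac{\alpha}{1-\alpha}.
\end{equation}
Taking $\mathbf w=0$ in \eqref{eq:key} shows that $\Q_\alpha$ is invertible.

\subsection{The iteration matrix}
The fixed-point iteration
\[
\bu^{k+1}=\bu^k+\Q_\alpha^{-1}(\bff-\Q\bu^k)
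\]
has the iteration matrix $\E=I-\Q_\alpha^{-1}\Q$.

\begin{lemma}\label{lem:main}
For every $\bx$, the vector $\E\bx$ is the trajectory with blocks
\begin{equation}\label{eq:E}
(\E\bx)_n=-\alpha GA^n\bx_{N_t}.
\end{equation}
If $\bx$ is itself a trajectory, then $(\E\bx)_n=K\bx_n$ for all $n$, and hence $\|\E^k\bx\|\le\theta^k\|\bx\|$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We have $\Q_\alpha\E\bx=(\Q_\alpha-\Q)\bx=(-\alpha A\bx_{N_t},0,\dots,0)$, so \eqref{eq:key} gives \eqref{eq:E}. If $\bx$ is a trajectory, then $A^n\bx_{N_t}=A^{N_t}\bx_n$, and \eqref{eq:E} becomes $(\E\bx)_n=K\bx_n$. Thus $\|\E\bx\|\le\theta\|\bx\|$, and we may repeat the step because $\E\bx$ is a trajectory.
\end{proof}

\begin{remark}
For the model problem, $\|A^{N_t}\|=e^{\lambda_{\max}T}$, and the lemma also contains the first-order fixed-point results of \cite{GC}. An initial error with blocks $\be^0_n=A^n\be^0_0$ becomes $\be^k_n=K^kA^n\be^0_0$ after $k$ sweeps. Hence $\max_n\|\be^k_n\|\le\theta^k\|\be^0_0\|$, which is \cite[Theorem 2.1]{GC}. An eigenvector of $\E$ with nonzero eigenvalue is a trajectory, so the spectral radius of $\E$ is at most $\theta$, which is \cite[Theorem 3.1]{GC}. Both statements hold for any real $\alpha$ with $|\alpha|e^{\lambda_{\max}T}<1$, once $\alpha$ is replaced by $|\alpha|$ in $\theta$.
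\end{remark}

\section{GMRES for the $\mathcal O(\Delta t)$ Scheme}\label{sec:gmres}

We apply unrestarted GMRES, in exact arithmetic, to $\Q_\alpha^{-1}\Q\bu=\Q_\alpha^{-1}\bff$. The residual of the $k$th iterate is $\br^k=\Q_\alpha^{-1}(\bff-\Q\bu^k)$. By the definition of the method \cite{SS}, $\br^k$ is the shortest vector of the form $p(\Q_\alpha^{-1}\Q)\br^0$ with $\deg p\le k$ and $p(0)=1$. Equivalently,
\begin{equation}\label{eq:gmres}
\br^k\text{ is the shortest vector }q(\E)\br^0\text{ with }\deg q\le k,\ q(1)=1 .
\end{equation}
This is the only fact about GMRES that we use.

\subsection{Convergence from the zero initial guess}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume}, and let the initial guess $\bu^0$ be zero or any other trajectory. Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\|\br^k\|\le\theta^k\|\br^0\|\le\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^k\|\br^0\| .
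\end{equation}
In particular, $\|\br^k\|\le(4\alpha(1-\alpha))^{k/2}\|\br^0\|$ for $0<\alpha\le1/2$, and so \eqref{eq:claim} holds.
\end{theorem}

\begin{proof}
The vector $\Q_\alpha\br^0=\bff-\Q\bu^0$ vanishes outside its first block, so $\br^0$ is a trajectory by \eqref{eq:key}. Taking $q(t)=t^k$ in \eqref{eq:gmres} and applying Lemma~\ref{lem:main}, we obtain
\[
\|\br^k\|\le\|\E^k\br^0\|\le\theta^k\|\br^0\| .
\]
Finally, $\alpha/(1-\alpha)\le2\alpha\le2\sqrt{\alpha(1-\alpha)}$ when $\alpha\le1/2$.
\end{proof}

\begin{remark}\label{rem:general}
The condition $\|A\|\le1$ holds whenever $\Lh+\Lh^*$ is negative semidefinite, and the proof is valid over $\mathbb C$. The theorem therefore covers every space dimension, centered advection--diffusion with constant coefficients and periodic boundary conditions, and the linear Schr\"odinger equation.

The proof uses $\bff$ and $\bu^0$ only to show that $\br^0$ is a trajectory. One fixed-point sweep multiplies the residual by $\E$, and so turns any residual into a trajectory. Thus \eqref{eq:main} holds for every right-hand side if GMRES is started from the result of one sweep, applied to any guess.
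\end{remark}

\subsection{Arbitrary initial guesses}
Theorem~\ref{thm:main} does not depend on what follows. We now determine how much of \eqref{eq:claim} remains true when $\bu^0$ is unrestricted. The factor $\sqrt{N_t}$ in the next result arises as in \cite[Lemma 3.5]{LN}.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:assume}. For every initial guess and every $k\ge1$,
\begin{equation}\label{eq:upper}
\|\br^k\|\le\sqrt{N_t}\,\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^k\|\br^0\| .
\end{equation}
Consequently, the inequality in \eqref{eq:claim} holds for every initial guess at each step $k$ with $N_t\le(4(1-\alpha)^3/\alpha)^k$. It holds at all steps if
\begin{equation}\label{eq:suff}
\alpha N_t\le4(1-\alpha)^3 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:E} and \eqref{eq:theta}, each of the $N_t$ blocks of the trajectory $\E\br^0$ has norm at most $\frac{\alpha}{1-\alpha}\|\br^0\|$. Lemma~\ref{lem:main} gives $\|\br^k\|\le\|\E^k\br^0\|\le\theta^{k-1}\|\E\br^0\|$, and \eqref{eq:upper} follows. The other assertions come from comparing the squares of the two bounds.
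\end{proof}

For fixed $\alpha<1/2$ we have $4(1-\alpha)^3/\alpha>1$, so \eqref{eq:claim} can fail only during the first $\mathcal O(\log N_t)$ iterations. The next theorem shows that it does fail there. Since $\Q_\alpha^{-1}\Q$ is invertible, every vector is the residual $\br^0$ of some initial guess.

\begin{theorem}\label{thm:lower}
Consider the model problem with $\Lh$, $T$ and $\alpha\in(0,1)$ fixed.
\begin{enumerate}
\item[(i)] For every $N_t\ge2$ there is an initial guess for which
\[
\frac{\|\br^1\|^2}{\|\br^0\|^2}=\frac{S}{1+S}
\qquad\text{with}\qquad S\ge\alpha^2(N_t-1)e^{2\lambda_{\max}T}.
\]
For $\alpha<1/2$, this guess violates the inequality in \eqref{eq:claim} at $k=1$ whenever
\begin{equation}\label{eq:fail}
\alpha(N_t-1)>\frac{4(1-\alpha)}{(1-2\alpha)^2}\,e^{-2\lambda_{\max}T}.
\end{equation}
\item[(ii)] If $\Lh$ has at least $k\ge1$ distinct eigenvalues, then there are initial guesses for which $\|\br^k\|/\|\br^0\|\to1$ as $N_t\to\infty$.
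\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\phi$ be a unit eigenvector of $\Lh$ for $\lambda_{\max}$. Put $y=e^{\lambda_{\max}\Delta t}$ and take $\br^0=(0,\dots,0,\phi)$. By \eqref{eq:E},
\[
\Q_\alpha^{-1}\Q\br^0=\br^0-\E\br^0
=\frac{1}{1-\alpha y^{N_t}}\bigl(\alpha y\phi,\dots,\alpha y^{N_t-1}\phi,\ \phi\bigr).
\]
The norm $\|\br^1\|$ is the distance from $\br^0$ to the line spanned by this vector. Hence
\[
\|\br^1\|^2=1-\frac1{1+S},\qquad
S=\alpha^2\sum_{n=1}^{N_t-1}y^{2n}\ge\alpha^2(N_t-1)y^{2N_t}.
\]
Moreover, $S/(1+S)>4\alpha(1-\alpha)$ is equivalent to $(1-2\alpha)^2S>4\alpha(1-\alpha)$, which follows from \eqref{eq:fail}.

(ii) Let $\phi_1,\dots,\phi_k$ be orthonormal eigenvectors of $\Lh$ for distinct eigenvalues $\lambda_1,\dots,\lambda_k$. Put
\[
y_i=e^{\lambda_i\Delta t}<1,\qquad
\kappa_i=-\frac{\alpha e^{\lambda_iT}}{1-\alpha e^{\lambda_iT}} .
\]
The numbers $\kappa_i$ are distinct, nonzero and independent of $N_t$, and $K\phi_i=\kappa_i\phi_i$. Take $\br^0=(0,\dots,0,\sum_i\phi_i)$, so that $\|\br^0\|^2=k$. For $j\ge1$, Lemma~\ref{lem:main} gives $(\E^j\br^0)_n=\sum_i\kappa_i^{\,j}y_i^{\,n-N_t}\phi_i$. Write $\br^k=q(\E)\br^0$ as in \eqref{eq:gmres}. Since $y_i^{\,n-N_t}\ge1$,
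\[
k\ge\|\br^k\|^2\ge\sum_{i=1}^k|q(\kappa_i)|^2+(N_t-1)\sum_{i=1}^k|q(\kappa_i)-q(0)|^2 .
\]
Thus, as $N_t\to\infty$, the polynomial $q-q(0)$ tends to zero at the $k+1$ fixed points $0,\kappa_1,\dots,\kappa_k$. Its degree is at most $k$, so by Lagrange interpolation it also tends to zero at $1$. Because $q(1)=1$, we get $q(0)\to1$ and then $q(\kappa_i)\to1$. The displayed inequality now gives $\|\br^k\|^2\to k$.
\end{proof}

\begin{remark}
The right-hand sides of \eqref{eq:suff} and \eqref{eq:fail} both tend to $4$ as $\alpha\to0$ and $\lambda_{\max}T\to0$. Hence the constant $4$ in \eqref{eq:suff} cannot be increased.

In one space dimension, $\Lh$ has $N_x$ distinct eigenvalues. Part (ii) then excludes every bound $\|\br^k\|\le C\eta^k\|\br^0\|$ with $C$ and $\eta<1$ independent of the mesh and of the initial guess. So a mesh-independent estimate for fixed $\alpha$ requires some condition on the guess.
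\end{remark}

\begin{remark}
The argument in \cite{GC} places no condition on the guess, so Theorem~\ref{thm:lower} shows that it has a gap. Lemmas 3.8 and 3.11 there derive the thresholds $2/(1+\sqrt{N_t})$ and $2/(3+\sqrt{N_t})$ for $\alpha$, and then use the larger values belonging to $N_t=2$ for all $N_t$. The proof of Theorem 3.14 also bounds $\|\E\|$ by the spectral radius of $\E$, whereas \eqref{eq:E} gives $\|\E\|\ge\alpha\sqrt{N_t}\,e^{\lambda_{\max}T}$.
\end{remark}

\section{GMRES for the $\mathcal O((\Delta t)^s)$ Schemes, $2\le s\le6$}\label{sec:bdf}

The exponential BDF schemes of \cite[Sections 4 and 5]{GC} have the form
\[
\sum_{j=0}^sa_jA^j\bu_{n-j}=0\quad(s\le n\le N_t),\qquad a_0=1,\qquad\sum_{j=0}^sa_j=0,
\]
where the $a_j$ are the normalized BDF coefficients. We use the classical zero-stability of these formulas \cite[Section III.3]{HNW}: for $s\le6$, the polynomial $P(z)=\sum_ja_jz^j$ has no zero in $|z|<1$.

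There are $m=N_t-s+1$ unknown blocks, $\bv=(\bu_s,\dots,\bu_{N_t})$, and we assume $m\ge s$. With $C_0^\alpha$ now of size $m$, the preconditioner is $\R_\alpha=P(C_0^\alpha\otimes A)$. Setting $\alpha=0$ gives the matrix $\R$ of the system $\R\bv=\bff_s$, where $\bff_s$ collects the starting values. The eigenvalues of $C_0^\alpha\otimes A$ have modulus at most $\alpha^{1/m}<1$, so $\R_\alpha$ is invertible. In this section, trajectories have $m$ blocks and $G=(I_x-\alpha A^m)^{-1}$.

\begin{theorem}\label{thm:bdf}
Assume \eqref{eq:assume}, $2\le s\le6$ and $m\ge s$. Let the starting values be $\bu_j=A^j\bu_0$ for $1\le j<s$. Then GMRES for $\R_\alpha^{-1}\R\bv=\R_\alpha^{-1}\bff_s$ with zero initial guess satisfies
\[
\|\br^k\|\le\Bigl(\frac{\alpha}{1-\alpha}\Bigr)^k\|\br^0\|\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
Let $\bx$ be a trajectory and $0\le j\le s$. The $n$th block of $(C_0^\alpha\otimes A)^j\bx$ is $\bx_n$ if $j<n$, and $\alpha A^m\bx_n$ if $j\ge n$. Put $\sigma_n=\sum_{j<n}a_j$, so that $\sum_{j\ge n}a_j=-\sigma_n$. Then
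\[
(\R\bx)_n=\sigma_n\bx_n,\qquad
(\R_\alpha\bx)_n=\sigma_n(I_x-\alpha A^m)\bx_n .
\]
Applying the second identity to the trajectory $(I\otimes G)\bx$ gives $\R_\alpha^{-1}\R\bx=(I\otimes G)\bx$. Hence $I-\R_\alpha^{-1}\R$ maps trajectories to trajectories, and multiplies each block by $I_x-G$. This matrix has norm at most $\alpha/(1-\alpha)$.

Since $\sum_ja_j=0$, the scheme is solved by $\bu_n=A^n\bu_0$. So $\bv$ is a trajectory, and therefore so is $\br^0=\R_\alpha^{-1}\R\bv$. The choice $q(t)=t^k$ completes the proof as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For $s=2$, the bound $\|\br^k\|\le(4\gamma(1-\gamma))^{k/2}\|\br^0\|$ with $\gamma=\alpha+\alpha^2$ is stated as a conjecture in \cite[Theorem 4.8]{GC}. If $\gamma\le1/2$, then $\alpha/(1-\alpha)\le2\gamma\le2\sqrt{\gamma(1-\gamma)}$. Theorem~\ref{thm:bdf} therefore proves the conjectured bound in this range, for zero initial guess and the starting value $\bu_1=A\bu_0$ supplied by the first-order scheme.
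\end{remark}

\section{Illustration of the Bounds}\label{sec:ill}

The values below come from the preceding formulas and involve no simulation.

First take $\Omega=(-1,1)$, $a=0.01$, $c=0.05$, $T=1$, $\alpha=0.1$ and $N_t=101$. For every spatial mesh width $h$,
\[
\lambda_{\max}=-\frac{4a}{h^2}\sin^2\frac{\pi h}{4}-c\ge-\frac{a\pi^2}{4}-c>-0.1 .
\]
The bound \eqref{eq:claim} reads $\|\br^1\|\le0.6\|\br^0\|$. From the zero guess, Theorem~\ref{thm:main} gives $\|\br^1\|\le\frac19\|\br^0\|$. From the guess in Theorem~\ref{thm:lower}(i), we have $S\ge e^{-0.2}>0.8$, and so $\|\br^1\|>\frac23\|\br^0\|$.

Next take $\alpha=1/5120$, the value used in most linear experiments of \cite{GC}. From the zero guess, Theorem~\ref{thm:main} guarantees a relative residual below $10^{-10}$ after three iterations on every mesh, where \eqref{eq:claim} needs seven. Condition \eqref{eq:suff} holds for $N_t\le20000$, so in that range \eqref{eq:claim} is valid for every initial guess.

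\section{Conclusion}

On trajectories, the Exp-ParaDiag iteration matrix acts at each time level as a single spatial matrix of norm at most $\alpha/(1-\alpha)$. For the homogeneous linear problem the zero guess produces a residual of this kind, and the mesh-independent GMRES estimate follows at once. The same holds for the BDF schemes up to order six with exact starting values. For the first-order scheme with an arbitrary guess, the estimate can fail, but it holds under \eqref{eq:suff} or after one preliminary fixed-point sweep. Inexact starting values and nonlinear problems are not treated here.

\end{document}
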